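# Computational Limits of Witness Selection for Half-Trek Estimators in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The half-trek criterion (HTC) estimates a linear structural equation model node by node, along an ordering, from a witness set of instruments at each node. Mareis, Sturma and Drton derived the asymptotic variance of this estimator and asked for a polynomial-time rule that selects witness sets and an ordering of low variance. We determine how good such a rule can be for Gaussian models on $N$ nodes with known parameters, bounded in-degree and bounded condition numbers, when the optimal asymptotic covariance matrix has bounded norm. Every choice with strong instruments has variance at most $2^{O(N)}$. Unless P = NP, no polynomial-time rule guarantees $2^{o(N)}$, even if all instruments are strong and every node has at most two parents. If an optimal ordering is supplied, we attain variance $2^{O(N/k)}$ in time $2^{O(k)}$ times a polynomial. Under the gap exponential time hypothesis this trade-off is optimal, and the limit of polynomial time is $2^{\Theta(N/\log N)}$. We also show, unconditionally, that the best HTC estimator can have exponentially larger variance than a one-step correction of it.

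## 1. Introduction

A directed mixed graph $G=(V,D,B)$ on $N$ nodes specifies the linear structural equations

$$X_v=\sum_{w\in \mathrm{pa}(v)}\beta_{wv}X_w+\varepsilon_v,\qquad v\in V,$$

in which bidirected edges mark errors that may be dependent. An identifiable graph usually offers many formulas for $\beta$. They agree in the population but differ in their sampling variance. This paper determines how well one can choose among the formulas supplied by the half-trek criterion.

**Half-trek estimation.** The HTC of Foygel et al. (2012) recovers the coefficients into a node $v$ from a *witness set* $Y_v$ of instruments. Some instruments are observed variables. Others are residuals of equations estimated earlier, as in the econometric literature on covariance restrictions (Hausman et al., 1987). The nodes are therefore processed along an *HTC ordering* $\prec$. Mareis et al. (2026) derived the influence function of the resulting estimator, which shows how estimation error passes along $\prec$.

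**The selection problem.** Mareis et al. (2026, Remark 11 and Section 6) observe that the choice of witnesses changes the variance substantially. They leave open whether a polynomial-time rule can select witness sets or an ordering of low variance. With bounded in-degree, all witness sets of one node can be listed in polynomial time. The remaining difficulty is that an error passed on from an earlier stage can be amplified or cancelled later. A noisier witness may thus be the better one (Example 1).

**Related work.** Graphical rules for low variance exist for adjustment sets (Henckel et al., 2022) and conditional instrumental sets (Henckel et al., 2024). Neither involves a recursion of estimated residuals. Sankararaman et al. (2019) study the stability of half-trek recovery on bow-free paths. Ding and Zhang (2026) bound the error of a recursive estimator by a product over its stages, as our Proposition 4 does.

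Hardness results are known for submatrix selection and optimal design (Çivril and Magdon-Ismail, 2009; Nikolov et al., 2018), most recently under partition constraints (Bansal and Xu, 2026). They are also known for matrix products (Blondel and Tsitsiklis, 1997) and for pivot orders in Gaussian elimination (Shah and Urschel, 2026). Design hardness concerns one high-dimensional selection. In our lower bounds every node solves a system of dimension at most two, whose matrix is a fixed multiple of the identity. Exhaustive search over small blocks is a familiar approximation device (Halldórsson, 2000), and nearly tight trade-offs between time and approximation are known for independent sets (Chalermsook et al., 2013). We know of no earlier hardness result for HTC witness selection.

**Contributions.** Let $\rho$ be the largest eigenvalue of the joint asymptotic covariance matrix of $\hat\beta$. All results concern models with bounded in-degree and bounded condition numbers, and rules that are given the true parameters.

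1. **Free ordering.** It is NP-hard to distinguish models in which some choice has $\rho=O(1)$ from models in which every choice gives a specified coefficient variance $2^{\Omega(N)}$ (Theorem 10). This matches the bound $2^{O(N)}$ that holds for every choice with strong instruments (Proposition 4).
2. **Given ordering.** Suppose the errors are Gaussian and the given ordering admits $\rho=O(1)$. Then $\rho\le 2^{O(N/k)}$ is attainable in time $2^{O(k)}$ times a polynomial, also for cyclic graphs (Theorem 6). Under the gap exponential time hypothesis (Gap-ETH), this is optimal up to the constants in the exponents (Theorem 12).
3. **Inefficiency.** There are models with strong instruments in which every HTC estimator has $\rho\ge2^{\Omega(N)}$, while one Newton step on the same kind of moment equations gives $\rho=O(1)$ (Corollary 11). This needs no complexity assumption.

The table gives the best polynomial-time guarantee when the optimum is at most a sufficiently large constant. It refers to the benign Gaussian models of Definition 2. The starred lower bound assumes Gap-ETH, and the others assume P ≠ NP.

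| Criterion | Ordering free | Ordering given |
|---|---|---|
| all coefficients ($\rho$) | $2^{\Theta(N)}$ | $2^{\Theta(N/\log N)}$ (∗) |
| one coefficient | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |

**Organisation.** Section 2 defines the selection problem and Section 3 gives the algorithms. Section 4 shows that HTC estimation can simulate linear circuits with switches, and Section 5 derives the lower bounds. Appendix A states the complexity assumptions. Appendix B contains all proofs.

## 2. Witness Families and Their Variance

### 2.1 The Model and the Half-Trek Criterion

We use the model of Mareis et al. (2026). Thus $X=(I-\beta)^{-\top}\varepsilon$, where $\beta$ is supported on $D$. The errors have mean zero, finite fourth moments and covariance matrix $\Omega$, and they satisfy the connected set Markov property. We need only one consequence of that property: $\varepsilon_v$ is independent of $(\varepsilon_w:w\notin\{v\}\cup\mathrm{sib}(v))$, where $\mathrm{sib}(v)$ is the set of bidirected neighbours of $v$. Write $\Sigma=\mathrm E[XX^\top]$. Matrix norms are spectral unless marked otherwise.

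A *half-trek* from $y$ to $w$ is a path $y\to\cdots\to w$, possibly trivial, or a path $y\leftrightarrow v_1\to\cdots\to w$. Its *right side* consists of the nodes of its directed part. The set $\mathrm{htr}(v)$ contains the nodes outside $\{v\}\cup\mathrm{sib}(v)$ that are reached by a half-trek from $v$.

**Definition 1 (Witness family).** A *witness set* for $v$ is a set $Y_v$, disjoint from $\{v\}\cup\mathrm{sib}(v)$, that is joined bijectively to $\mathrm{pa}(v)$ by half-treks with disjoint right sides. A witness is *internal* if it lies in $\mathrm{htr}(v)$ and *external* otherwise. A collection $Y=(Y_v)_{v\in V}$ of witness sets is *compatible* with a total order $\prec$ if every internal witness of $v$ precedes $v$. It is a *witness family* if it is compatible with some order.

### 2.2 The Joint Asymptotic Variance

Put $Z_{y,v}=\varepsilon_y$ if $y\in\mathrm{htr}(v)$ and $Z_{y,v}=X_y$ otherwise. The *relevance matrix* $A_v$ has entries $\mathrm E[Z_{y,v}X_p]$ for $y\in Y_v$ and $p\in\mathrm{pa}(v)$. Suppose all $A_v$ are invertible. Mareis et al. (2026, Lemma 6, Theorem 7, Proposition 9) show that the HTC estimator is then asymptotically linear, with an influence function $\phi=(\phi_{pv})_{p\to v\in D}$ determined by

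$$\sum_{p\in\mathrm{pa}(v)}\mathrm E[Z_{y,v}X_p]\,\phi_{pv}+\mathbf 1\{y\in\mathrm{htr}(v)\}\sum_{q\in\mathrm{pa}(y)}\mathrm E[X_q\varepsilon_v]\,\phi_{qy}=Z_{y,v}\,\varepsilon_v \tag{1}$$

for $v\in V$ and $y\in Y_v$. We write this system as $J\phi=g$. The matrix $J$ is block lower triangular along $\prec$, with diagonal blocks $A_v$.

Define

$$\mathcal V_e(Y)=\mathrm E[\phi_e^2]\quad(e\in D),\qquad \rho(Y)=\big\|\mathrm E[\phi\phi^\top]\big\|,$$

with $\rho(Y)=\infty$ if some $A_v$ is singular. So $\rho(Y)$ is the largest asymptotic variance of a unit-norm linear combination of the coefficients. Let $\rho^*_\prec$ be its minimum over the families compatible with $\prec$.

**Definition 2 (Regular and benign models).** Let $\kappa\ge1$ be an integer.

1. A model is *$\kappa$-regular* if every node has at most $\kappa$ parents and $\Omega$, $\Omega^{-1}$, $I-\beta$ and $(I-\beta)^{-1}$ have norm at most $\kappa$.
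2. A witness family is *$\kappa$-strong* if $\|A_v^{-1}\|\le\kappa$ for all $v$.
3. A $\kappa$-regular model is *$\kappa$-benign* if
   - it is acyclic, and every node has at most two parents and at most $\kappa$ siblings;
   - the entries of $\beta$ and $\Omega$ are ratios of integers of modulus at most $\kappa$;
   - it has a witness family, and every witness family is $\kappa$-strong.

The algorithms apply to all regular models with rational parameters, which form their input. The lower bounds hold already for benign models.

## 3. Blockwise Witness Selection

For a centred random vector $\xi$, put $\mathrm{sd}(\xi)=\|\mathrm E[\xi\xi^\top]\|^{1/2}$. Let $U$ be an interval of the order $\prec$, and let $U^-$ be the set of earlier nodes. The equations (1) with $v\in U$ give

$$\phi_U=\psi_U-H_U\phi_{U^-},\qquad \psi_U=J_{UU}^{-1}g_U,\qquad H_U=J_{UU}^{-1}J_{UU^-}. \tag{2}$$

Here $\psi_U$ is the error created in $U$, and $H_U$ transmits the earlier error. Define

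$$\mathrm{cost}(U)=\max\{\mathrm{sd}(\psi_U),\|H_U\|\},$$

with infinite cost if $J_{UU}$ is singular. The cost depends only on the witness sets of the nodes in $U$.

**Lemma 3 (Composition).** *If $\prec$ is cut into $r$ intervals, each of cost at most $\tau$, then $\rho(Y)\le(1+\tau)^{2r}$.*

Intervals of length one give the benchmark that any useful rule should beat.

**Proposition 4 (Exponential ceiling).** *In a $\kappa$-regular model, every $\kappa$-strong family has $\rho(Y)\le(1+\kappa^3)^{2N}$. For fixed $\kappa$, such a family can be found in polynomial time whenever one exists. The same holds among the families compatible with a given order.*

To improve on this we need a converse of Lemma 3. The concern is that a family of small variance might contain a very unstable interval whose errors cancel. The next lemma excludes this.

**Lemma 5 (Restriction).** *Let the model be $\kappa$-regular with Gaussian errors. Let $Y$ be compatible with $\prec$, suppose $\rho(Y)\le M$ with $M\ge1$, and put $\tau=2\kappa^3M$.*

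1. *Every interval of $\prec$ has cost at most $\tau$.*
2. *Each $Y_v$ is contained in*
$$\mathcal C_v=\big\{y\notin\{v\}\cup\mathrm{sib}(v):\ \|\mathrm E[Z_{y,v}X_{\mathrm{pa}(v)}]\|\ge 1/(\kappa^2\tau)\big\},$$
*and $|\mathcal C_v|\le2\kappa^{11}\tau^2$.*

The algorithm cuts $\prec$ into intervals of $k$ nodes. In each interval it searches the sets $\mathcal C_v$ for a choice of cost at most $\tau$.

**Theorem 6 (Blockwise selection).** *For each $\kappa$ there are a constant $C$ and an algorithm with the following property. Its input is a $\kappa$-regular Gaussian model with rational parameters, an order $\prec$, an integer $M\ge\max\{2,\rho^*_\prec\}$ and an integer $1\le k\le N$. In time $M^{Ck}$ times a polynomial in the input length, it returns a family compatible with $\prec$ that satisfies*

$$\rho(Y)\le(3\kappa^3M)^{2\lceil N/k\rceil}.$$

*In particular, for constant $M$, polynomial time suffices for $\rho(Y)\le2^{O(N/\log N)}$.*

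**Remark 7 (Non-Gaussian errors).** Every linear combination of $\phi$ is a quadratic form in $\varepsilon$ whose coefficients depend only on $Y$, $\beta$ and $\Omega$. Theorem 6 therefore extends, with other constants, to error laws under which the variances of quadratic forms are within a constant factor of their Gaussian values.

## 4. Switching Circuits as Mixed Graphs

### 4.1 Switching Circuits

**Definition 8 (Switching circuit).** A circuit consists of *gates*, each holding one or two *registers*. Each register has a nonempty menu of *options*. An option is either *fresh*, or it *reads* a nonzero rational linear form $\sum_q\lambda_q\,q$ in the registers of one other gate. To *copy* $q$ is to read the form $q$.

A *selection* $\sigma$ picks one option for each register. Row $p$ of the matrix $W_\sigma$ holds the coefficients of the form read by $p$, and is zero if $p$ is fresh. If $W_\sigma$ is nilpotent, put $T_\sigma=(I-W_\sigma)^{-1}$. The selection is *feasible* if the gates can be listed so that every selected option reads an earlier gate.

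For an integer $\Delta$, the circuit is *$\Delta$-bounded* if every menu has at most $\Delta$ options, every gate is read by at most $\Delta$ options, and all $|\lambda_q|\le\Delta$.

Feasibility concerns gates rather than registers. This reflects the fact that the HTC estimates all coefficients into a node at the same time.

### 4.2 The Graph of a Circuit

The graph has three kinds of nodes. *Regressors* have no parents and one child. *Outcomes* have one or two regressors as parents and no children. *Instruments* meet no directed edge.

Each gate is an outcome whose parents are its registers. A fresh option $o$ of a register $p$ contributes an instrument $z_o$ and the edge $z_o\leftrightarrow p$.

Now let $o$ be an option by which the register $p$ of gate $v$ reads $\sum_q\lambda_q q$ from gate $u$. It contributes outcomes $a_o,b_o$ and regressors $s_o,t_o,r_o$, with

$$s_o\to a_o,\qquad t_o\to a_o,\qquad r_o\to b_o.$$

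Fix a register $q_o$ of $u$ and add the following bidirected edges.

| Outcomes linked | Bidirected edges |
|---|---|
| $u,\ a_o$ | $u\leftrightarrow s_o$, and $a_o\leftrightarrow q$ whenever $\lambda_q\ne0$ |
| $a_o,\ v$ | $a_o\leftrightarrow p$ and $v\leftrightarrow s_o$ |
| $u,\ b_o$ | $u\leftrightarrow r_o$ and $b_o\leftrightarrow q_o$ |
| $b_o,\ a_o$ | $b_o\leftrightarrow t_o$ and $a_o\leftrightarrow r_o$ |

The first two links carry estimation error from $u$ to $v$. The last two prevent it from travelling back to $u$.

Finally, every regressor is made a sibling of its child. Put $\eta=1/(12\Delta^2)$. The matrix $\Omega$ has unit diagonal, the entry $\eta\lambda_q$ on each edge $a_o\leftrightarrow q$ in the first line of the table, and the entry $\eta$ on every other bidirected edge. We identify each regressor with its outgoing edge.

**Lemma 9 (Realisation).** *Consider the graph of a $\Delta$-bounded circuit with $R$ registers. For every $\beta$ and every admissible error law with covariance matrix $\Omega$, the following hold.*

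1. *We have $N\le7\Delta R$, every node has at most $6\Delta$ siblings, and the eigenvalues of $\Omega$ lie in $[1/2,3/2]$. In every witness family, each $A_v$ equals $\eta I$ up to the order of its rows.*
2. *Every witness family $Y$ induces a feasible selection $\sigma$, computable from $Y$ in polynomial time, such that each register $p$ satisfies*
$$\eta^{-2}\|T_\sigma[p,\cdot]\|^2\le\mathcal V_p(Y)\le2\eta^{-2}\|T_\sigma[p,\cdot]\|^2.$$
3. *Every feasible $\sigma$ is induced by a family $Y^\sigma$ with $\rho(Y^\sigma)\le C_\Delta\|T_\sigma\|^2$, where $C_\Delta$ depends only on $\Delta$.*
4. *Given a list of the gates in which all options read earlier gates, one can compute in polynomial time a single order compatible with every $Y^\sigma$.*

**Example 1 (Stagewise selection fails).** Take one-register gates $x_0,\dots,x_m$ and two-register gates $(d_j,f_j)$ for $1\le j\le m$. Let $x_0$ be fresh, let $d_j$ copy $x_{j-1}$, and let $x_j$ read $2d_j-\frac32f_j$. The register $f_j$ may be fresh or may copy $x_{j-1}$.

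Let $w_j$ be the variance of $\phi_{x_j}$ in units of $\eta^{-2}$, so that $w_0=1$. By equation (4) in Appendix B, the variances at the gate $(d_j,f_j)$ are $(w_{j-1}+2,\,1)$ if $f_j$ is fresh, and $(w_{j-1}+2,\,w_{j-1}+2)$ if it copies. A rule that minimises the total variance at the current node therefore always takes the fresh option. However,

$$w_j=4w_{j-1}+\tfrac{49}4\quad\text{(fresh)},\qquad w_j=\tfrac14w_{j-1}+\tfrac{29}2\quad\text{(copy)}.$$

The stagewise rule ends with $w_m\ge4^m$. Always taking the noisier witness gives $w_m<20$.

## 5. Lower Bounds

The statements below are made for Gaussian errors. By Lemma 9, the same variance bounds hold in the constructed graphs for every $\beta$ and every admissible error law with the same $\Omega$.

### 5.1 Free Ordering

In Example 1, each stage is stable if its error is cancelled through a second route. We let these routes share gates. A gate occupies only one position in the ordering, so it can serve only one stage.

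**Theorem 10 (Free ordering).** *There are constants $\kappa,M,c>0$ for which it is NP-hard to distinguish the following two cases, given a $\kappa$-benign Gaussian model and an edge $e$:*

- *(a) some witness family has $\rho(Y)\le M$;*
- *(b) every witness family has $\mathcal V_e(Y)\ge2^{cN}$.*

*Unless P = NP, no polynomial-time rule returns a family with $\mathcal V_e(Y)<2^{cN}$ for all large models of type (a).*

In case (a), all coefficients have bounded variance simultaneously. The obstruction in case (b) disappears when the equations need not be solved node by node.

**Corollary 11 (Exponential inefficiency).** *There are constants $\kappa,M,c>0$ and arbitrarily large $\kappa$-benign Gaussian models with an edge $e$ such that every witness family has $\mathcal V_e(Y)\ge2^{cN}$. In the same models, one Newton step from any HTC estimator, on $|D|$ equations of the form $\mathrm E[\varepsilon_y\varepsilon_w]=0$, gives an asymptotically normal estimator whose asymptotic covariance matrix has norm at most $M$.*

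### 5.2 Given Ordering

Theorem 6 rules out a linear exponent for $\rho$ once a good ordering is known. The next result shows that its trade-off cannot be improved.

**Theorem 12 (Optimality of blockwise selection).** *Assume Gap-ETH. There are constants $\kappa,M,c>0$ such that the following hold for $\kappa$-benign Gaussian models given together with an order satisfying $\rho^*_\prec\le M$.*

1. *Let $k=k(N)$ be a positive integer computable in time $N^{O(1)}$. Suppose that $k/\log N\to\infty$, and that $k(N+1)\le2k(N)$ and $k\le cN$ for large $N$. Then no algorithm with running time $2^{ck}N^{O(1)}$ guarantees $\rho(Y)\le2^{cN/k}$ for all large $N$.*
2. *For each $a$ there is $c_a>0$ such that no algorithm with running time $O(N^a)$ guarantees $\rho(Y)\le2^{c_aN/\log_2N}$ for all large $N$.*

*Both statements hold even if the returned family need not be compatible with $\prec$.*

The proof places about $N/k$ copies of a formula with about $k$ clauses in series. A satisfying assignment halves the error passing through a copy, while a poor assignment doubles it.

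Lemma 5 uses a bound on the variance of all coefficients. A bound for one coefficient is not enough.

**Proposition 13 (One coefficient).** *There are constants $\kappa,M,c>0$ such that, given a $\kappa$-benign Gaussian model, an order $\prec$ and an edge $e$, it is NP-hard to distinguish the following two cases:*

- *(a) some family compatible with $\prec$ has $\mathcal V_e(Y)\le M$;*
- *(b) every witness family has $\mathcal V_e(Y)\ge2^{cN}$.*

*Unless P = NP, no polynomial-time rule returns a family with $\mathcal V_e(Y)<2^{cN}$ for all large models of type (a).*

## 6. Conclusion

Unless P = NP, the worst-case guarantee of every polynomial-time rule for choosing witnesses and an ordering is exponential, as is that of an arbitrary choice with strong instruments. For regular Gaussian models, knowing an ordering with bounded optimal variance improves the exponent from $N$ to $N/\log N$. Under Gap-ETH it improves it no further. Corollary 11 shows that solving the moment equations jointly can gain an exponential factor that no witness selection recovers.

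These are worst-case statements about asymptotic variances at known parameters, and the constants are not optimised. Two questions remain. The first is the complexity of selection when every node has at most one parent, since our constructions use two. The second is whether Theorem 12 follows from the ordinary exponential time hypothesis.

## Appendix A. Assumptions

A *formula* is a conjunction of $m$ clauses in $\nu$ variables. Each clause has one to three literals on distinct variables, and each variable occurs in one to five clauses. Hence $m/5\le\nu\le3m$. For $0<\delta\le1/2$, the problem $\mathrm{GapSAT}(\delta)$ is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses.

We use two published results and one hypothesis.

**(i) NP-hardness.** $\mathrm{GapSAT}(\delta)$ is NP-hard for some $\delta>0$ (Arora et al., 1998; Feige, 1998).

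**(ii) Expanders.** For every $\mu>0$ there is $d_0$ such that, for each square number $m'$, a $d_0$-regular multigraph on $m'$ vertices with the following property can be built in polynomial time. If no edge joins the vertex sets $S$ and $S'$, then $|S||S'|\le(\mu m')^2$. This is the expander mixing lemma applied to a fixed power of the Margulis–Gabber–Galil graph (Hoory et al., 2006, Sections 2 and 8).

**(iii) Gap-ETH.** There are $\delta,\gamma>0$ such that $\mathrm{GapSAT}(\delta)$ cannot be solved in time $O(2^{\gamma m})$. This is the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2016), after the linear-size reduction to bounded occurrence (Papadimitriou and Yannakakis, 1991; Feige, 1998). It is used only for Theorem 12.

## Appendix B. Proofs

We often use that $\|A\|^2$ is at most the largest absolute row sum of $A$ times its largest absolute column sum. Since $\mathrm{sd}(\xi)=\sup_{\|a\|=1}\mathrm E[(a^\top\xi)^2]^{1/2}$, the function $\mathrm{sd}$ satisfies the triangle inequality, and $\mathrm{sd}(A\xi)\le\|A\|\,\mathrm{sd}(\xi)$.

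### B.1 Proofs for Section 3

Put $Q=(I-\beta)^{-\top}\Omega$, so that $Q_{qv}=\mathrm E[X_q\varepsilon_v]$. In a $\kappa$-regular model, $\|Q\|\le\kappa^2$ and $\|\Sigma\|\le\kappa^3$.

**Lemma 14 (Basic bounds).** *Fix a witness family in a $\kappa$-regular model.*

- *(a) If $z$ is an external witness for $v$ and there is a half-trek from $v$ to $w$, then $[(I-\beta)^{-1}]_{wz}=0$.*
- *(b) The covariance matrix of $g_v=(Z_{y,v}\varepsilon_v)_{y\in Y_v}$ has its eigenvalues in $[\kappa^{-4},\kappa^4]$.*
- *(c) The matrix $J'$ obtained from $J$ by setting its diagonal blocks to zero has norm at most $\kappa^2$.*

*Proof.* **(a)** The matrix $(I-\beta)^{-1}$ is a polynomial in $\beta$. A nonzero entry therefore gives a directed path from $w$ to $z$, and hence a half-trek from $v$ to $z$. As $z\notin\{v\}\cup\mathrm{sib}(v)$, this would make $z$ internal.

**(b)** Split $t\in\mathbb R^{Y_v}$ into its internal and external parts, padded with zeros to vectors in $\mathbb R^V$. Then

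$$\sum_{y}t_yZ_{y,v}=\varepsilon^\top\big(t^{\rm int}+(I-\beta)^{-1}t^{\rm ext}\big).$$

By (a), the two vectors in the bracket have disjoint supports, and both vanish on $\{v\}\cup\mathrm{sib}(v)$. The norm of the bracket thus lies between $\kappa^{-1}\|t\|$ and $\kappa\|t\|$. So the sum has variance between $\kappa^{-3}\|t\|^2$ and $\kappa^3\|t\|^2$, and it is independent of $\varepsilon_v$. Multiplying by $\Omega_{vv}\in[\kappa^{-1},\kappa]$ proves the claim.

**(c)** View $x\in\mathbb R^D$ as a $V\times V$ matrix. The entry $(y,v)$ of $J'x$ is $(Q^\top x_{\cdot y})_v$ if $y$ is internal for $v$, and zero otherwise. Hence $\|J'x\|^2\le\sum_y\|Q^\top x_{\cdot y}\|^2\le\kappa^4\|x\|^2$. ∎

**Proof of Lemma 3.** Let $s_j$ be the value of $\mathrm{sd}$ on the part of $\phi$ belonging to the first $j$ intervals, with $s_0=0$. By (2), $s_j\le s_{j-1}+\tau+\tau s_{j-1}$. Thus $1+s_j\le(1+\tau)(1+s_{j-1})$, and $\rho(Y)=s_r^2\le(1+\tau)^{2r}$. ∎

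**Proof of Proposition 4.** For $U=\{v\}$ we have $J_{UU}=A_v$. Lemma 14(b,c) gives $\mathrm{cost}(U)\le\kappa\cdot\kappa^2$, and Lemma 3 gives the bound.

To find a family, repeatedly process a node $v$ that has a witness set with $\|A_v^{-1}\|\le\kappa$ whose internal members are already processed. Each node has at most $N^\kappa$ candidate sets, and the half-trek condition is checked by a maximum flow computation (Foygel et al., 2012). If a strong family exists, the first unprocessed node in its ordering always qualifies. For a given order, process the nodes in that order. ∎

**Proof of Lemma 5.** Let $P$ be the coordinate projection onto the rows $(y,v)$ of $J$ in which $y$ is internal for $v$.

**Claim: $\mathrm{Var}(t^\top g)\ge\kappa^{-2}\|Pt\|^2$ for all $t$.** View the internal and external parts of $t=(t_{yv})$ as $V\times V$ matrices. Then $t^\top g=\varepsilon^\top F\varepsilon$ with

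$$F=t^{\rm int}+(I-\beta)^{-1}t^{\rm ext}.$$

Let $y$ be an internal witness for $v$. There is a half-trek from $v$ to $y$, so Lemma 14(a) gives $F_{yv}=t_{yv}$. There is also a half-trek from $y$ to a parent of $v$, and hence to $v$. Lemma 14(a), applied at the node $y$, gives $F_{vy}=t^{\rm int}_{vy}$. This is zero because $y\prec v$.

Distinct internal rows give distinct unordered pairs $\{y,v\}$. Therefore the Frobenius norm satisfies $\|F+F^\top\|_{\rm F}^2\ge2\|Pt\|^2$. For Gaussian errors,

$$\mathrm{Var}(\varepsilon^\top F\varepsilon)=\tfrac12\big\|\Omega^{1/2}(F+F^\top)\Omega^{1/2}\big\|_{\rm F}^2\ge\kappa^{-2}\|Pt\|^2.$$

**Part 1.** Apply the claim to $t=J^{-\top}a$, for which $t^\top g=a^\top\phi$. This yields $\|J^{-1}P\|\le\kappa\sqrt M$.

Since $J$ is block triangular and $U$ is an interval, $J_{UU}^{-1}=(J^{-1})_{UU}$. The external rows of $J_{UU^-}$ vanish, so $H_U=(J^{-1}P)_{UU}J_{UU^-}$. Lemma 14(c) now gives $\|H_U\|\le\kappa^3\sqrt M\le\tau$. By (2),

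$$\mathrm{sd}(\psi_U)\le\mathrm{sd}(\phi_U)+\|H_U\|\,\mathrm{sd}(\phi_{U^-})\le\sqrt M+\kappa^3M\le\tau.$$

**Part 2.** Take $U=\{v\}$. Part 1 and Lemma 14(b) give $\|A_v^{-1}\|\le\kappa^2\tau$. So every row of $A_v$ has norm at least $1/(\kappa^2\tau)$, which means $Y_v\subseteq\mathcal C_v$.

Each number $\mathrm E[Z_{y,v}X_p]$ equals $\Sigma_{py}$ or $Q_{py}$. Hence

$$\sum_y\|\mathrm E[Z_{y,v}X_{\mathrm{pa}(v)}]\|^2\le\kappa(\|\Sigma\|^2+\|Q\|^2)\le2\kappa^7,$$

and $|\mathcal C_v|\le2\kappa^{11}\tau^2$. ∎

**Proof of Theorem 6.** Put $\tau=2\kappa^3M$ and cut $\prec$ into $\lceil N/k\rceil$ intervals of at most $k$ nodes. In each interval, enumerate all choices of witness sets $Y_v\subseteq\mathcal C_v$ whose internal members precede $v$. There are at most $(2\kappa^{11}\tau^2)^{\kappa k}\le M^{Ck}$ choices.

For each choice with $J_{UU}$ invertible, compute the rational matrices $H_UH_U^\top$ and $\mathrm E[\psi_U\psi_U^\top]$, the latter by Isserlis' theorem. The cost is at most $\tau$ exactly when both are at most $\tau^2I$ in the semidefinite order. This can be tested exactly in polynomial time.

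By Lemma 5, the restriction of an optimal family passes the test in every interval. Keep any passing choice in each interval. Together these form a family compatible with $\prec$. Costs depend only on the choices within an interval, so Lemma 3 gives $\rho(Y)\le(1+\tau)^{2\lceil N/k\rceil}$. For the last statement, take $k=\lceil\log_2N\rceil$. ∎

### B.2 Proof of Lemma 9

There are at most $R$ gates and $\Delta R$ options, and each option adds at most five nodes. This gives $N\le7\Delta R$. A gate has at most $4\Delta+2$ siblings, a register at most $3\Delta+1$, and any other node at most six. The absolute off-diagonal row sums of $\Omega$ are at most $6\Delta^2\eta=1/2$, which bounds its eigenvalues.

**Step 1: all witness families.** Let $w$ be an outcome. Its parents are roots, so a half-trek from $y$ to a parent $p$ is either trivial or the single edge $y\leftrightarrow p$. The trivial one is excluded because $p\in\mathrm{sib}(w)$. Every bidirected edge joins a regressor to a non-regressor. The witness sets for $w$ are therefore exactly the sets obtained by matching the parents of $w$ to distinct siblings other than $w$.

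Instruments are external witnesses, since they have no parents. Outcomes are always internal witnesses. Indeed, each line of the table in Section 4.2 makes each of its two outcomes a sibling of a parent of the other.

Fix a witness family, a compatible order, and an option $o$ by which gate $v$ reads gate $u$.

- The only possible match for $t_o$ is $b_o$. Hence $b_o\prec a_o$.
- The possible matches for $r_o$ are $u$ and $a_o$. As $b_o\prec a_o$, we get $Y_{b_o}=\{u\}$ and $u\prec b_o\prec a_o$. In particular, neither $a_o$ nor $b_o$ is a witness for $u$.
- The possible matches for $s_o$ are $u$ and $v$. If $a_o\in Y_v$, then $a_o\prec v$. In that case $Y_{a_o}=\{u,b_o\}$ and $u\prec v$.

By the second point, each register is matched to $z_o$ or $a_o$ for an option $o$ in its own menu. This defines $\sigma$, and the third point shows that $\sigma$ is feasible. Each witness that can occur is a sibling of exactly one parent of its target, with covariance $\eta$. This completes part 1.

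**Step 2: the influence function.** Regressors and instruments equal their own errors. For $y\in Y_w$, equation (1) therefore reads

$$\sum_{p\in\mathrm{pa}(w)}\Omega_{yp}\phi_p+\sum_{q\in\mathrm{pa}(y)}\Omega_{wq}\phi_q=\varepsilon_y\varepsilon_w. \tag{3}$$

No two non-regressors are siblings, so their errors are mutually independent with unit variance. Distinct equations involve distinct unordered pairs $\{y,w\}$. Hence the right-hand sides of (3) are orthonormal.

Let $p$ be a register of gate $v$ with selected option $o$. If $o$ is fresh, then $\phi_p=\eta^{-1}\varepsilon_{z_o}\varepsilon_v$. If $o$ reads gate $u$, the equations for the pairs $(u,a_o)$ and $(a_o,v)$ are

$$\phi_{s_o}+\sum_q\lambda_q\phi_q=\eta^{-1}\varepsilon_u\varepsilon_{a_o},\qquad \phi_p+\phi_{s_o}=\eta^{-1}\varepsilon_{a_o}\varepsilon_v.$$

Subtracting them shows that the register part of $\phi$ satisfies

$$\phi_{\rm reg}=W_\sigma\phi_{\rm reg}+\xi. \tag{4}$$

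The coordinates of $\xi$ are uncorrelated. They have variance $\eta^{-2}$ at fresh registers and $2\eta^{-2}$ at the others. Thus $\phi_{\rm reg}=T_\sigma\xi$, which proves part 2.

**Step 3: from selections to families.** Let $\sigma$ be any selection with $W_\sigma$ nilpotent. Set $Y^\sigma_{b_o}=\{u\}$ and $Y^\sigma_{a_o}=\{u,b_o\}$ for every option $o$ that reads a gate $u$. For a gate $v$, let $Y^\sigma_v$ consist of the nodes $z_o$ or $a_o$ of its selected options.

The corresponding $|D|$ equations (3) have an invertible coefficient matrix. Indeed, they give $\phi_{\rm reg}=T_\sigma\xi$ as in Step 2, and then

$$\phi_{s_o}=\eta^{-1}\varepsilon_u\varepsilon_{a_o}-\sum_q\lambda_q\phi_q,\qquad \phi_{r_o}=\eta^{-1}\varepsilon_u\varepsilon_{b_o}-\phi_{q_o},\qquad \phi_{t_o}=\eta^{-1}\varepsilon_{b_o}\varepsilon_{a_o}-\phi_{r_o}.$$

So $\phi=E_1\phi_{\rm reg}+E_2g$, where the absolute row and column sums of $E_1$ and $E_2$ are bounded in terms of $\Delta$. We have $\mathrm{sd}(g)=1$, $\mathrm{sd}(\xi)\le\sqrt2/\eta$ and $\|T_\sigma\|\ge1$. It follows that

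$$\mathrm{sd}(\phi)^2\le C_\Delta\|T_\sigma\|^2. \tag{5}$$

If $\sigma$ is feasible, take a list of the gates as in Definition 8. Put all parentless nodes first, and insert $b_o$ and then $a_o$ after the gate that $o$ reads and before the next gate. This order is compatible with $Y^\sigma$ and depends only on the list. Parts 3 and 4 follow. ∎

In the proofs below, $\Delta$ is a constant, the coefficients come from a fixed finite set, and a feasible selection exists. We set every edge coefficient to $1$. Then $\beta^2=0$ and $\|\beta\|\le\sqrt2$, so Lemma 9(1) shows that the model is $\kappa$-benign for a constant $\kappa$.

### B.3 Proofs for Section 5

Given a selection, draw an arc $q\to p$ between registers whenever $W_\sigma[p,q]\ne0$. If there is no directed cycle, $T_\sigma[p,q]$ is the total weight of the walks from $q$ to $p$.

**Lemma 15 (Layers).** *Let the registers of a $\Delta$-bounded circuit be partitioned into layers $0,\dots,L$, and let $O_\ell$ be a set of outputs in layer $\ell$. Suppose that, under $\sigma$, arcs from outputs go to the next layer, all other arcs stay in their layer, and walks within a layer have at most $\Delta$ arcs. Put $S_\ell=T_\sigma[O_\ell,O_{\ell-1}]$. Then*

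$$T_\sigma[O_L,O_0]=S_L\cdots S_1.$$

*If all $\|S_\ell\|\le1/2$, then $\|T_\sigma\|$ is bounded in terms of $\Delta$ alone.*

*Proof.* A walk from layer $i$ to layer $\ell>i$ meets exactly one output in each of the layers $i,\dots,\ell-1$. This gives the product formula and, in block notation,

$$T_\sigma[\ell,i]=T_\sigma[\ell,\ell]\;W_\sigma[\ell,O_{\ell-1}]\;S_{\ell-1}\cdots S_{i+1}\;T_\sigma[O_i,i].$$

The absolute row and column sums of $W_\sigma$ are at most $2\Delta$ and $\Delta^2$. So $W_\sigma$ and the diagonal blocks $T_\sigma[\ell,\ell]=\sum_{r\le\Delta}W_\sigma[\ell,\ell]^r$ have bounded norm. The blocks with $\ell-i=r$ therefore form a matrix of norm $O(2^{-r})$. Summing over $r\ge0$ proves the bound. ∎

**Proof of Theorem 10.** Take $\delta$ from Appendix A(i) and fix an integer $K\ge4^{1/\delta}$.

**Construction.** Start with one-register gates $x_0,\dots,x_m$ and a gate $(d_j,f_j)$ for each clause $j$. The register $x_0$ is fresh, $d_j$ copies $x_{j-1}$, and $x_j$ reads

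$$Kd_j-(K-\tfrac12)f_j.$$

For every pair of opposite occurrences of a variable, add a *relay* gate with two registers, one owned by each occurrence. An occurrence in clause $j$ owns $h\le4$ registers. Arrange them in a *row* $p_1,\dots,p_h$ and put $p_0=x_{j-1}$. Each $p_i$ with $i\ge1$ may be fresh or may copy $p_{i-1}$. The register $f_j$ may be fresh or may copy the last element $p_h$ of the row of any occurrence in clause $j$.

This circuit is $K$-bounded and has at most $16m$ registers, so $N\le112Km$. Choosing the fresh option wherever there is one is feasible. The distinguished edge is $e=x_m$.

Say that an occurrence *serves* clause $j$ if $f_j$ copies the end of its row and all of $p_1,\dots,p_h$ copy. Let layer $0$ be $\{x_0\}$. Let layer $j$ consist of $d_j$, $f_j$, $x_j$ and the registers owned by the occurrences in clause $j$. The output of layer $j$ is $x_j$. Lemma 15 applies to every selection, with

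$$S_j=\begin{cases}1/2&\text{if clause $j$ is served},\\ K&\text{otherwise.}\end{cases} \tag{6}$$

**Satisfiable formulas.** Fix a satisfying assignment and let one true occurrence serve each clause. Make all other relay registers fresh. The two owners of a relay are opposite, so each relay lies in at most one serving row.

The selection is therefore feasible. List $x_0$, the relays of the first serving row, $(d_1,f_1)$, $x_1$, the relays of the second serving row, and so on, with the unused relays last. By (6), Lemma 15 and Lemma 9(3), $\rho(Y^\sigma)$ is at most a constant $M$.

**Soundness.** Let $Y$ be any witness family and let $\sigma$ be its feasible selection. Suppose that clauses $i<j$ are served by opposite occurrences, and let $w$ be their common relay. The row in clause $j$ forces $w$ to come after $x_{j-1}$. The row in clause $i$ forces $w$ to come before $x_i$. But $x_0,\dots,x_m$ must be listed in this order and $i\le j-1$, a contradiction.

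So the serving literals extend to an assignment that satisfies all served clauses. If this assignment violates at least $\delta m$ clauses, then (6) gives

$$T_\sigma[x_m,x_0]\ge K^{\delta m}2^{-m}\ge2^m.$$

By Lemma 9(2), $\mathcal V_e(Y)\ge4^m\ge2^{cN}$ with $c=1/(56K)$. This proves NP-hardness.

The argument also shows that a family with $\mathcal V_e(Y)<2^{cN}$ yields, in polynomial time, an assignment violating fewer than $\delta m$ clauses. A rule as in the theorem would therefore decide $\mathrm{GapSAT}(\delta)$. ∎

**Proof of Corollary 11.** Apply the preceding construction to $m/2$ pairs of opposite unit clauses on distinct variables. Every assignment violates $m/2$ clauses, so every family has $\mathcal V_e(Y)\ge2^{cN}$.

Let $\sigma$ serve every clause. It is infeasible, but $W_\sigma$ is nilpotent and Lemma 15 bounds $\|T_\sigma\|$ by a constant. For the $|D|$ pairs $y\in Y^\sigma_w$, define

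$$f_{yw}(\beta,\Sigma)=[(I-\beta)^\top\Sigma(I-\beta)]_{yw}.$$

These functions vanish on the whole model, because $y$ and $w$ are not siblings. At the true parameter, $-\partial f/\partial\beta$ is the coefficient matrix $J$ of (3). It is invertible by Step 3 of Appendix B.2.

Let $\hat\beta$ be any HTC estimator and let $\hat\Sigma$ be the sample second-moment matrix, both from $n$ observations. Put $\hat J=-\partial_\beta f(\hat\beta,\hat\Sigma)$ and form the one-step estimator (van der Vaart, 1998, Section 5.7)

$$\tilde\beta=\hat\beta+\hat J^{-1}f(\hat\beta,\hat\Sigma).$$

Both $\hat\beta$ and $\hat\Sigma$ are $\sqrt n$-consistent, so

$$f(\hat\beta,\hat\Sigma)=f(\beta,\hat\Sigma)-J(\hat\beta-\beta)+o_P(n^{-1/2}).$$

Since $f(\beta,\hat\Sigma)$ is the sample mean of $g$, the estimator $\tilde\beta$ has influence function $J^{-1}g$. Its covariance matrix has bounded norm by (5). ∎

**A clause tester.** The last two proofs share a subcircuit with a parameter $\theta\in[0,1)$. Each variable $i$ has an input register and a gate $(d_i,f_i)$. The register $d_i$ copies the input. The register $f_i$ is either fresh, which we interpret as "true", or copies the input, which we interpret as "false".

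Each clause $j$ has a one-register gate $h_j$ with one option per literal. The option reads $\theta d_i+(1-\theta)f_i$ for a positive literal of variable $i$, and $d_i-(1-\theta)f_i$ for a negative one. The total weight from the input of the selected variable to $h_j$ is then

$$\theta\ \text{ if the selected literal is true},\qquad 1\ \text{ if it is false}. \tag{7}$$

**Proof of Theorem 12.** Take $\delta$ and $\gamma$ from Appendix A(iii).

**Step 1: a mixing graph.** Apply Appendix A(ii) with $\mu=\delta/60$ and $m'=\lceil\sqrt{3m}\rceil^2\le12m$. Embed the variables, and separately the clauses, injectively in the vertex set. Let $\Gamma(i)$ consist of the clauses that are adjacent to variable $i$ in the expander or that contain it.

With $d=d_0+5$, each $\Gamma(i)$ has between $1$ and $d$ elements, and each clause lies in at most $d$ of these sets. Since $(\delta m/2)(\delta m/10)>(\mu m')^2$, we obtain:

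> (M) If $S$ is a set of at least $\delta m/2$ clauses, then $\Gamma(i)$ meets $S$ for all but at most $\delta m/10$ variables $i$.

**Step 2: the circuit.** Fix $L\ge1$ and put $\theta=1/(12d)$. Layer $0$ consists of fresh one-register gates $x_{0,i}$, one for each variable. Layer $\ell\ge1$ contains a clause tester with inputs $x_{\ell-1,i}$, and one-register gates $x_{\ell,i}$ that compute $2\sum_{j\in\Gamma(i)}h_j$. The outputs of layer $\ell$ are the $x_{\ell,i}$.

Each sum is formed by a chain of $|\Gamma(i)|$ gates with single-option menus. The first gate copies one $h_j$. Each later gate has one register that reads the sum of the registers of the previous gate, and one that copies the next $h_j$. The output reads twice the sum of the registers of the last gate.

The circuit is $(d+5)$-bounded and satisfies the conditions of Lemma 15. Its graph has at most $C_1mL$ nodes for a constant $C_1$. In the order of construction, all options read earlier gates. So Lemma 9(4) supplies an order $\prec$ that does not depend on any assignment.

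A selection defines one assignment in each layer $\ell\ge1$. By (7),

$$S_\ell=2\,\Gamma\,\Pi_\ell.$$

Here $\Gamma$ is the $\nu\times m$ incidence matrix of the sets $\Gamma(i)$. Row $j$ of $\Pi_\ell$ has a single nonzero entry, at the variable selected by $h_j$, equal to $\theta$ or $1$. All these matrices are entrywise nonnegative.

**Step 3: satisfiable formulas.** Use a satisfying assignment in every layer and select true literals. Then $\|\Gamma\|\le d$ and $\|\Pi_\ell\|\le\sqrt5\,\theta$, so $\|S_\ell\|\le1/2$. Lemmas 15 and 9 give $\rho^*_\prec\le M$ for a constant $M$ independent of $m$ and $L$.

**Step 4: soundness.** Let $Y$ be a witness family whose $L$ assignments each violate at least $\delta m$ clauses. Call a variable $i$ *large in layer $\ell$* if row $i$ of $S_\ell\cdots S_1$ has an entry at least $2^\ell$. We show by induction that in each layer all but at most $\delta m/10$ variables are large.

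In layer $0$ the product is the identity, so all variables are large. In layer $\ell\ge1$, at most $5\cdot\delta m/10$ clauses contain a variable that is not large in layer $\ell-1$. So at least $\delta m/2$ violated clauses contain only large variables. For each of them, the corresponding row of $\Pi_\ell S_{\ell-1}\cdots S_1$ has an entry at least $2^{\ell-1}$, whichever literal is selected. Property (M) and nonnegativity complete the induction.

Since $\delta m/10<\nu$, some variable is large in layer $L$. Lemma 9(2) gives $\rho(Y)\ge4^L$. Consequently, any family with $\rho(Y)<4^L$ reveals an assignment that violates fewer than $\delta m$ clauses.

**Step 5: running times.** Fix $0<c<\min\{\gamma/2,1/C_1\}$ and suppose that an algorithm as in part 1 exists. Given a formula with $m$ clauses, where $m$ is large, find the least $N$ with $k(N)\ge m$. Then $m\le k<2m$.

Put $L=\lfloor N/(C_1m)\rfloor$, which is at least $1$ because $m\le cN$. Build the model of Step 2 and pad it to $N$ nodes with isolated nodes of unit variance. As $L\ge N/(2C_1k)$, we have $4^L>2^{cN/k}$.

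Run the algorithm for its allotted time. Accept if it returns a witness family one of whose assignments violates fewer than $\delta m$ clauses. By Steps 3 and 4, this decides $\mathrm{GapSAT}(\delta)$. Since $\log N=o(m)$, the total time is $2^{2cm+o(m)}$, which contradicts Gap-ETH.

For part 2, use the same reduction with $k=\lceil A\log_2N\rceil$ and $c_a=c/(A+1)$, where $A$ is an integer. Then $2^{c_aN/\log_2N}\le2^{cN/k}$ and $N\le2^{2m/A}$. The total time is $O(N^{a+a_0})$ for an absolute constant $a_0$. This is $O(2^{\gamma m})$ once $A\ge2(a+a_0)/\gamma$. ∎

**Proof of Proposition 13.** Take one-register gates $x_0,\dots,x_{m+\nu}$, where $x_0$ is fresh and $x_s$ reads $4x_{s-1}$. Attach a clause tester with $\theta=0$, in which variable $i$ has the input $x_{m+i}$.

Add gates $(u_j,u'_j)$ for $1\le j\le m$. The register $u'_j$ copies $h_j$. The register $u_1$ is fresh, and $u_j$ reads $(u_{j-1}+u'_{j-1})/2$ for $j\ge2$. A final one-register gate $e$ reads $u_m+u'_m$. This circuit is $5$-bounded and has $O(m)$ registers. All options read earlier gates, so Lemma 9(4) supplies the order $\prec$.

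**Satisfiable formulas.** Select a satisfying assignment and true literals. By (7), $T_\sigma[e,x_s]=0$ for all $s$. Each clause $j$ contributes at most $2^{j-m}$ in modulus to five entries of row $e$: those of $u_j$, $u_j'$, $h_j$ and the two registers of the selected variable. The absolute sum of the row is therefore at most $11$. Lemma 9 gives $\mathcal V_e(Y^\sigma)\le242\,\eta^{-2}$.

**Soundness.** For any selection, let $i(j)$ be the variable selected by $h_j$. By (7),

$$T_\sigma[e,x_0]=\sum_{j=1}^m2^{j-m}\,4^{m+i(j)}\,\mathbf 1\{\text{the literal selected by }h_j\text{ is false}\}.$$

Unless the selection encodes a satisfying assignment, this is at least $2^m$. Lemma 9(2) then gives $\mathcal V_e(Y)\ge4^m\ge2^{cN}$ for a constant $c>0$. So any family of smaller variance reveals a satisfying assignment, and both statements follow from Appendix A(i). ∎
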